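\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CF}{\mathcal{CF}}
\newcommand{\hCF}{\widehat{\mathcal{CF}}}
\newcommand{\intr}{\operatorname{int}}
\allowdisplaybreaks

\begin{document}

\title{Almost Bijective Parametrization of Copositive Matrices\\ up to Size $5\times5$, and an Obstruction Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hong and Nance found a proper rational map from a polyhedron onto the cone of $3\times3$ copositive matrices which is almost injective and whose diagonal entries are squares. We show that such a map exists for $n\times n$ matrices exactly when $n\le5$. For these sizes it can be chosen polynomial and injective on the interior of the polyhedron. We obtain it by cutting the cone into rational pieces and gluing them into one map. For larger sizes we find a corner of the cone which no face of a polyhedron can cover. When $n\ge9$ this rules out a parametrization even without the condition on the diagonal.
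\end{abstract}

\section{Introduction}

Positive semi-definite matrices are easy to generate. As $L$ runs through the triangular matrices with non-negative diagonal, $LL^\intercal$ produces all of them, and produces almost all of them only once. It is natural to want the same for quadratic forms which are only required to be non-negative on non-negative vectors.

\begin{definition}[Copositive Cone]
We write $\CF_n$ for the cone of real symmetric $n\times n$ matrices $A$ which are \emph{copositive}, meaning that $x^\intercal Ax\ge0$ on $\R^n_{\ge0}$. Its dimension is $N=n(n+1)/2$. Its members with unit diagonal form the set $\hCF_n$.
\end{definition}

We call a function \emph{regular} on a set if it is a quotient of polynomials whose denominator has no zero there.

\begin{definition}[Almost Bijective Parametrization]\label{def:param}
An \emph{almost bijective parametrization} of $\CF_n$ is a regular map $\Phi:U\to\CF_n$, on a closed convex polyhedron $U\subset\R^N$, which is surjective, injective outside a set of measure zero, and proper (compact sets have compact preimages). It has \emph{square diagonal} if its diagonal entries are squares of regular functions.
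\end{definition}

Hong and Nance \cite{HN} give such maps, with square diagonal, for $n=2$ and $n=3$. They do not ask for properness, but their maps have it. They leave $n\ge4$ open, because their method depends on the coincidence $\binom32=3$. In \cite{HN2} they treat copositive polynomials in one variable. General results on semialgebraic sets give maps which are piecewise \cite{GRS}, or which are not required to be injective \cite{FU,CF}. Parametrizations are also known for special copositive matrices, namely the extreme ones of sizes $5$ and $6$ \cite{H5,AHD} and the irreducible ones of size $5$ \cite{DDGH}. We know of no almost bijective parametrization of the whole cone for any $n\ge4$.

\begin{problem}
For which $n\ge3$ does $\CF_n$ have an almost bijective parametrization? For which $n$ does it have one with square diagonal?
\end{problem}

We answer the second question completely, and the first for all $n$ other than $6,7,8$.
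\begin{enumerate}
\item For $n\le5$ there is a polynomial parametrization with square diagonal which is injective on $\intr U$ (Theorem \ref{thm:main}).
\item For $n\ge6$ there is none with square diagonal, and for $n\ge9$ there is none at all (Theorem \ref{thm:no}).
\end{enumerate}
As in \cite{HN}, we parametrize part of the boundary of $\hCF_n$, move in non-negative directions, and scale the diagonal. Here this yields many pieces, which we then glue together. The gluing uses polynomial approximation, so the final map, unlike that of \cite{HN}, is not given in closed form.

\section{Reducing $\hCF_n$ to Its Irreducible Matrices}

A \emph{zero} of $A\in\CF_n$ is a non-zero $u\ge0$ with $u^\intercal Au=0$. Let $I$ be its support. Since $u$ is a minimizer, $Au\ge0$, the vector $Au$ vanishes on $I$, and the principal submatrix $A_I$ is positive semi-definite. If $u'$ is another zero with support $I$, then $u-\varepsilon u'$ is a zero for small $\varepsilon>0$, so $Au\ge\varepsilon Au'$. Thus the support of $Au$ depends only on $I$.

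For a pair $e=\{i,j\}$ of distinct indices, let $E_e$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. We call $A\in\CF_n$ \emph{$e$-irreducible} if $A-\varepsilon E_e\notin\CF_n$ for all $\varepsilon>0$, and \emph{irreducible} if this holds for every pair. Let $T(\theta)$ be the symmetric $5\times5$ matrix with unit diagonal and, with indices modulo $5$,
\[
T_{i,i+1}=-\cos\theta_i,\qquad T_{i,i+2}=\cos(\theta_i+\theta_{i+1}),\qquad\text{where }\theta\ge0,\ \textstyle\sum\theta_i<\pi .
\]
We use the following results of Dickinson, D\"ur, Gijben and Hildebrand \cite{DDGH}. For $n\le4$ the second part follows from Diananda's decomposition \cite{D}.

\begin{theorem}[\cite{DDGH,D}]\label{thm:known}\leavevmode
\begin{enumerate}
\item A copositive $A$ is $\{i,j\}$-irreducible if and only if it has a zero $u$ with $(Au)_i=(Au)_j=0$ and $u_i+u_j>0$.
\item The matrices $T(\theta)$ are copositive. For $n\le5$, an irreducible member of $\hCF_n$ is positive semi-definite or, up to a permutation of the indices, one of the $T(\theta)$.
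\end{enumerate}
\end{theorem}

The first part suggests sorting matrices by their zeros, much as in \cite{Halg}.

\begin{definition}[Type and Cell]
The \emph{type} of $A\in\CF_n$ is the set of triples $(\operatorname{supp}u,\operatorname{supp}Au,\operatorname{rank}A_{\operatorname{supp}u})$, where $u$ runs through its zeros. A \emph{cell} is a subset of $\hCF_n$ of constant type which is the image of some $(0,1)^l$, $l\ge0$, under an injective immersion that is regular on $[0,1]^l$.
\end{definition}

\begin{lemma}\label{lem:greedy}
Suppose that finitely many disjoint cells cover the irreducible members of $\hCF_n$, and fix an order of the pairs. Then $\hCF_n$ is a disjoint union of sets
\[
\mathcal C_S=\Big\{R+\sum_{e\in S}\lambda_eE_e:\ R\in\mathcal C,\ \lambda_e>0\Big\},
\]
where $\mathcal C$ is one of the cells and $S$ is a set of pairs. For each of these sets the map $(R,\lambda)\mapsto R+\sum\lambda_eE_e$ is an injective immersion. If $\mathcal C_S$ has dimension $\binom n2$, then $S$ contains the first pair.
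\end{lemma}

\begin{proof}
Given $A\in\hCF_n$, go through the pairs in order, each time subtracting the largest multiple $\lambda_eE_e$ that keeps the matrix copositive. The remainder $R$ is irreducible. A given $(R,\lambda)$, with $R\in\hCF_n$ and $\lambda\ge0$ of support $S$, is an outcome of this process exactly when
\[
B_e=R+\sum_{e'>e}\lambda_{e'}E_{e'}\quad\text{is $e$-irreducible for every }e.
\]
The zeros of $B_e$ are the zeros $u$ of $R$ whose support contains no $e'\in S$ with $e'>e$. For these, $(B_eu)_i=0$ exactly when $(Ru)_i=0$ and no such $e'$ joins $i$ to the support of $u$. By Theorem \ref{thm:known}, the displayed condition therefore depends only on $S$ and the type of $R$. This gives the disjoint union and the injectivity.

For the immersion, take a smooth path $(R(t),\lambda(t))$ whose image has derivative zero at $t=0$. It suffices to show $\dot\lambda=0$. Otherwise let $e=\{i,j\}$ be the first pair with $\dot\lambda_e\ne0$, and put $B=B_e$, so that $\dot B=-\dot\lambda_eE_e$. Take a zero $u$ of $B$ as in Theorem \ref{thm:known}, with support $I$, and say $i\in I$. The type of $R(t)$ is constant, so $u$ extends to a smooth family $u(t)\in\ker R(t)_I$ of zeros with support $I$, and $B(t)u(t)$ vanishes on $I\cup\{j\}$. Differentiating gives
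\[
(B\dot u)_k=\dot\lambda_e(E_eu)_k\qquad(k\in I\cup\{j\}).
\]
Hence $0=u^\intercal B\dot u=2\dot\lambda_eu_iu_j$, and $u_j=0$. Now $B\dot u$ vanishes on $I$, so both $u\pm\varepsilon\dot u$ are zeros of $B$. The $j$th coordinate of $B(u\pm\varepsilon\dot u)\ge0$ reads $\pm\varepsilon\dot\lambda_eu_i\ge0$, a contradiction.

Finally, if the first pair $e$ is not in $S$, then every member of $\mathcal C_S$ is $e$-irreducible, so $\mathcal C_S$ has no interior.
\end{proof}

\section{Parametrizing the Irreducible Matrices}

From here through Section \ref{sec:glue} we assume $3\le n\le5$. We first find charts which may be singular on the boundary of their domains, and then resolve the singularities.

Let $\mathcal P$ be the ring of rational functions which have a denominator with non-negative coefficients. A \emph{positive chart} of a set of matrices is an injective immersion of some $\R^l_{>0}$ onto it, with entries in $\mathcal P$. Such charts come from angles. If we parametrize $0<\varphi_1<\dots<\varphi_l<\pi$ by
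\begin{equation}\label{eq:angles}
\tau_i=\tan(\varphi_i/2)=t_1+\dots+t_i,\qquad t>0,
\end{equation}
then all $\sin\varphi_i$ and $\cos\varphi_i$ lie in $\mathcal P$. Applying this to each spherical coordinate separately parametrizes an open hemisphere with entries in $\mathcal P$.

\begin{lemma}\label{lem:psd}
The positive semi-definite members of $\hCF_n$ split into finitely many sets of constant type, each with a positive chart.
\end{lemma}

\begin{proof}
These are the Gram matrices of unit vectors. Put two configurations $v_1,\dots,v_k$ in the same class if their linear dependencies have the same sign patterns. The class determines the type. We find a chart of each class by induction on $k\le5$, the case $k=1$ being trivial. We may permute and negate the vectors. In the first four cases below, which cover $k\le4$, the vectors themselves get coordinates in $\mathcal P$. In each case we assume that the earlier ones do not apply.
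\begin{enumerate}
\item If $v_k=\pm v_j$ for some $j<k$, use the chart of the other vectors.
\item If $v_k$ is outside the span $\R^r$ of the others, let it range over the open upper hemisphere of $\R^{r+1}$.
\item If the rank is $2$, the vectors have angles $0<\varphi_1<\dots<\varphi_{k-1}<\pi$ from $v_1$.
\item If the rank is $k-1$, we may assume $v_k=\sum_{i<k}p_iv_i$ with $p>0$. We show by induction that we can also arrange $v_k=o=(1,0,\dots,0)$, starting from $v_1=v_2=o$. The vectors $v_1,\dots,v_{k-2}$ and the unit vector along $\sum_{i\le k-2}p_iv_i$ form a smaller configuration of this kind in $\R^{k-2}$, with last vector $o$. Then
\[
v_k=\cos\varphi_1\,o+\sin\varphi_1\,w,\qquad v_{k-1}=\cos\varphi_2\,o+\sin\varphi_2\,w,\qquad0<\varphi_1<\varphi_2<\pi,
\]
where $w$ ranges over the open upper hemisphere of $o^\perp\subset\R^{k-1}$. Now rotate the plane of $o$ and $w$ by $-\varphi_1$. This rotation has entries in $\mathcal P$.
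\item Otherwise $k=5$, the rank is $3$, no two vectors are parallel, and no four are coplanar. We place them on a spherical triangle $abc$ which is determined by their dependencies.

If two triples are coplanar, they share a vector. After sign changes the vectors are $a,b,c$ and one inner point on each of $ab$ and $ac$.

If exactly one triple is coplanar, intersect its projective line with the line through the other two vectors $v,v'$. Let $a,b$ be the members of the triple adjacent to the intersection point. After sign changes the third member lies on the arc $ab$, and $p_1v-p_2b=p_3v'-p_4a$ with $p>0$. Take $c$ along this vector. The vectors are then $a,b$ and one inner point on each side.

If no triple is coplanar, the five projective points lie on a smooth conic, so after sign changes they are the vertices of a convex spherical pentagon. Extend the two sides at a vertex $a$ and the side opposite $a$. The vectors are then $a$, one inner point on each of $ab$ and $ac$, and two on $bc$.

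The side lengths of a spherical triangle are $\varphi_2$, $\varphi_3-\varphi_1$ and $\varphi_1-\varphi_2+\varphi_3$ for unique $0<\varphi_1<\varphi_2<\varphi_3<\pi$, and all such angles occur. The tangents of the half sides are
\[
\tau_2,\qquad\frac{\tau_3-\tau_1}{1+\tau_1\tau_3},\qquad\frac{\tau_1+(\tau_3-\tau_2)+\tau_1\tau_2\tau_3}{1+\tau_1\tau_2+(\tau_2-\tau_1)\tau_3}.
\]
By \eqref{eq:angles} these numerators and denominators have non-negative coefficients. So $\cos\gamma$, $\sin\gamma$ and $1/\sin\gamma$ lie in $\mathcal P$ for each side length $\gamma$. An inner point of a side $ab$ of length $\gamma$ is $(\sin(\gamma-\beta)\,a+\sin\beta\,b)/\sin\gamma$, where $\tan(\beta/2)=\tan(\gamma/2)/(1+t)$ for a new parameter $t>0$. For a second point on the same side use $1+t+t'$. All inner products now lie in $\mathcal P$.
\end{enumerate}
Each family contains the given class, because its description used only signs of dependencies. It is connected and the ranks of its subconfigurations are constant, so it equals the class. In each case the parameters are smooth functions of the Gram matrix, so the map is an injective immersion.
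\end{proof}

\begin{lemma}\label{lem:T}
The matrices $T(\theta)$ and their permutations are not positive semi-definite. They split into finitely many sets of constant type, each with a positive chart.
\end{lemma}

\begin{proof}
Let $v_1,-v_2,v_3,-v_4$ be unit vectors in the plane at angles $0$, $\theta_1$, $\theta_1+\theta_2$, $\theta_1+\theta_2+\theta_3$. Then $T_{\{1,2,3,4\}}$ is the Gram matrix of the $v_i$ plus $\kappa E_{\{1,4\}}$, where $\kappa=\cos(\theta_4+\theta_5)+\cos(\theta_1+\theta_2+\theta_3)>0$. Also
\[
\det T_{\{1,2,4\}}=-\prod_\pm\big(\cos(\theta_4+\theta_5)+\cos(\theta_2+\theta_3\pm\theta_1)\big)<0.
\]
By cyclic symmetry the consecutive triples are singular and positive semi-definite, and the other triples have negative determinant. So the matrix determines its $5$-cycle of indices, and the twelve cycles give disjoint families.

Every zero is supported in a consecutive triple. The zeros supported in $\{1,2,3\}$ are the non-negative dependencies $u$ of $v_1,v_2,v_3$, and $Tu=(0,0,0,\kappa u_1,\kappa'u_3)$ with $\kappa'>0$. Hence the type depends only on which $\theta_i$ vanish. Fix those, and apply \eqref{eq:angles} to the partial sums of the rest.
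\end{proof}

The singularities are removed by a standard toric substitution, of the kind used for positive parametrizations in \cite{PSW}.

\begin{lemma}\label{lem:cells}
Finitely many disjoint cells cover the irreducible members of $\hCF_n$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:known} it suffices to split each set of Lemmas \ref{lem:psd} and \ref{lem:T} into cells. Its chart is bounded, and has a common denominator $q(t)$ with non-negative coefficients. Partition the space of vectors $-\log t$ into finitely many relatively open rational simplicial cones, on each of which one fixed monomial of $q$ is at least as large as the others. On a cone with integer generators $g_1,\dots,g_l$, substitute $t_i=\prod_jx_j^{g_{ji}}$ with $x\in(0,1)^l$. Then $q$ becomes a Laurent monomial times a polynomial $q'$ with non-negative coefficients and positive constant term. So each entry is a Laurent polynomial divided by $q'$. That Laurent polynomial is bounded on $(0,1)^l$, and hence is a polynomial.
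\end{proof}

\section{Scaling to Cut $\CF_n$ into Pieces}

For $(s,b)\in\R^n\times\R^{\binom n2}=\R^N$, let $\Gamma(s,b)$ be the matrix with entries
\[
a_{ii}=s_i^2,\qquad a_{ij}=2s_is_j+b_{ij}.
\]
Then $\Gamma$ is a homeomorphism from $\mathcal K=\{(s,b):s\ge0,\ \Gamma(s,b)\in\CF_n\}$ onto $\CF_n$. The set $\mathcal K$ is preserved by the scaling $r*(s,b)=(rs,r^2b)$, $r\ge0$. Put $d=N-1$. For a map $F$ from a subset of $\R^d$ to $\R^N$, write $\widetilde F(r,x)=r*F(x)$, and let $J(F)$ be the $N\times N$ Jacobian matrix of $\widetilde F$ at $r=1$.

Pieces are easier to glue along flat walls, so we first cut along the hyperplanes $b_e=0$. List the pairs as $e_1,\dots,e_m$. For $1\le k\le m+1$, \emph{stage $k$} is the part of $\mathcal K$ where
\[
s>0,\qquad b_{e_1},\dots,b_{e_{k-1}}>0,\qquad b_{e_k}<0,
\]
with the last condition omitted for $k=m+1$.

For $k\le m$, apply Lemmas \ref{lem:greedy} and \ref{lem:cells} with an order which starts at $e_k$. Discard the sets $\mathcal C_S$ of dimension less than $m$. The matrices $R$ in our cells have $|R_e|\le1$. So the diagonal scalings of a remaining $\mathcal C_S$ meet stage $k$ only if $e_1,\dots,e_k\in S$, and the intersection is then given by
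\begin{equation}\label{eq:piece}
b_e=\begin{cases}
\mu_e&e=e_1,\dots,e_{k-1},\\
\upsilon\,s_is_j(R_e-2)&e=e_k,\\
s_is_j(R_e-2)+\mu_e&\text{for the other }e\in S,\\
s_is_j(R_e-2)&e\notin S,
\end{cases}
\end{equation}
where $e=\{i,j\}$, $R\in\mathcal C$, $0<\upsilon<1$ and $s,\mu>0$. For stage $m+1$ we put $b=\mu$.

Using the scaling, restrict $(\mu,s)$ to the standard simplex, and parametrize that simplex by a cube through $(x_1,(1-x_1)x_2,\dots,\prod(1-x_i))$. Together with $\upsilon$ and the parameters of $\mathcal C$, this turns \eqref{eq:piece} into a regular map $f:[0,1]^d\to\mathcal K$, which we call a \emph{piece}. It is nowhere zero, since $s=0$ gives $b_e=\mu_e$ whenever $\mu_e$ is present. We give the facet $\upsilon=0$ the \emph{color} $e_k$. For $i<k$ we give the color $e_i$ to the facet $x_j=0$ which corresponds to $\mu_{e_i}$. The other facets are \emph{plain}.

\begin{lemma}\label{lem:pieces}
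The finitely many pieces have the following properties.
\begin{enumerate}
\item Each $\widetilde f$ maps $\R_{>0}\times(0,1)^d$ diffeomorphically onto an open set $\Omega_f$. These sets are disjoint, and their union is dense in $\mathcal K$.
\item Off the plain facets, $s>0$ and $J(f)$ is invertible. If the facet $x_j=0$ has color $e$, then $(b_e\circ f)/x_j$ is regular on the cube and non-zero off the plain facets.
\item The pieces are the nodes of a tree. For each edge there is an orbit $\R_{>0}*p$ which meets the image of an open colored facet of each of the two pieces. These facets have the same color $e$, and $b_e$ has opposite signs on the two pieces. Different edges have different orbits.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from Lemma \ref{lem:greedy}, since we only discarded sets of measure zero. So does the claim on $J(f)$: at $b_e=0$ we have $\lambda_e=2-R_e>0$, so off the plain facets we are still inside the scalings of $\mathcal C_S$. The rest of part 2 is visible in \eqref{eq:piece}.

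Let $f$ have stage $k\le m$. The orbits through its open facet $\upsilon=0$ fill an open subset of the hyperplane $b_{e_k}=0$. Increasing $b_{e_k}$ moves these points within $\mathcal K$ and out of the closures of stages $1,\dots,k$. So they lie in the closed sets $\R_{\ge0}*f'([0,1]^d)$ with $f'$ of later stage. In such a piece, $s>0$ and $b_{e_k}=0$ occur together only on the facet of color $e_k$. The boundaries of these facets contribute a set of dimension less than $d$. Hence for some $f'$ infinitely many orbits meet both open facets. Call $f'$ the parent of $f$. Since stage $m+1$ has only one piece, this defines a tree.
\end{proof}

From now on, colored facets which are used by no edge of the tree are counted as plain.

\section{Gluing to Parametrize $\CF_n$}\label{sec:glue}

We open a small window in the wall at each edge of the tree, and join the pieces through these windows. This first gives a smooth map, which we then perturb to a regular one. The perturbation vanishes to high order on the plain facets, while the colored facets may slide within their hyperplanes. We write $X\gtrsim Y$ if $X\ge cY$ for a constant $c>0$.

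\begin{lemma}\label{lem:smooth}
There are a $d$-dimensional convex polytope $P$, a nowhere zero smooth map $F:P\to\mathcal K$, a polynomial $H$, and polynomials $h_1,\dots,h_N$ non-negative on $P$, with the following properties. Put $Z=\{x\in P:H=0\}$, $O=\{x\in P:H\prod h_c\ne0\}$ and $\nu_c=h_c+\|dh_c\|$.
\begin{enumerate}
\item We have $O=\intr P\setminus Z$. The map $\widetilde F$ is injective on $\R_{>0}\times\intr P$ and sends $\R_{>0}\times O$ onto $\bigcup\Omega_f$.
\item The coordinates of $F$ are $F_c=h_cu_c$ with $u_c$ smooth, and $h_c,u_c$ have no common zero outside $Z$.
\item We have $H=\prod H_a$, where the zero sets $Z_a\subset P$ of the $H_a$ are disjoint. Near each $Z_a$, every $u_c$ agrees with a regular function.
\item Near each point of $P\setminus Z$ we have $|\det J(F)|\gtrsim\prod\nu_c$ on $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: creating vertices.} Fix a piece $f$ and a colored facet $x_j=0$. For each edge of the tree using this facet, choose a tiny regular simplex in $(0,1)^{d-1}$, with distinct centers. Let $L_{jk}$ be the affine functions tangent to $\sum_{i\ne j}x_i^2$ at the vertices of these simplices. At each center, $\max_kL_{jk}$ is attained exactly by the $d$ functions of that simplex. For a small $\varepsilon>0$ put $\ell_{jk}=x_j-\varepsilon L_{jk}$, and give these functions the color of the facet. If the facet $x_j=0$ is plain, take the single plain function $\ell_{j1}=x_j$. All the functions $1-x_j$ are also plain. Define
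\[
Q_f=\{x:\ell_{jk}\ge0,\ 1-x_j\ge0\text{ for all }j,k\},\qquad\Pi_j=\prod_k\ell_{jk},\qquad\phi_j=\frac{\Pi_j}{\Pi_j+1-x_j}.
\]
The polytope $Q_f$ has a \emph{marked vertex} over each center, at which exactly $d$ of the defining functions vanish. No function vanishes at two marked vertices. The map $\phi:Q_f\to[0,1]^d$ is regular and sends interior to interior and boundary to boundary. For small $\varepsilon$ it sends the marked vertices to distinct points of their open facets. On the interior,
\[
d\phi_j=\phi_j(1-\phi_j)\Big(\sum_k\frac{d\ell_{jk}}{\ell_{jk}}+\frac{dx_j}{1-x_j}\Big),
\]
which is a positive combination of covectors within $O(\varepsilon)$ of $dx_j$. So away from the plain facets
\begin{equation}\label{eq:phi}
\det D\phi\gtrsim\prod_j\Pi_j\Big(1+\sum_k\frac1{\ell_{jk}}\Big)\gtrsim\prod_j\big(\Pi_j+\|d\Pi_j\|\big).
\end{equation}

\emph{Step 2: a standard form at the marked vertices.} For $y\in\R^d$ let $|y|=\sum y_k$, and let $\bar y$ be the orthogonal projection of $y$ to the hyperplane $|y|=0$. Fix an edge of the tree, with color $e$, and scale its point $p$ so that $s_1=1$. On the hyperplane $s_1=1$ choose affine coordinates $(\xi,\eta)$ centered at $p$, where $\eta=b_e$ and $\xi$ takes values in $\{|y|=0\}$. Extend them to be constant on orbits. Then $(s_1,\xi,\eta)$ are coordinates on $\{s_1>0\}$. By Lemma \ref{lem:pieces}, $(\xi,\eta)\circ f$ is a local chart of the cube at the corresponding facet point, for both pieces of the edge.

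Consider the marked vertex of either piece, say on the facet $x_j=0$. There $d\phi_j=0$, and the kernel of $D\phi$ is spanned by a vector close to $\partial/\partial x_j$, on which all $d\ell_{jk}$ are positive. Rescale the $d$ functions vanishing at the vertex to coordinates $y_1,\dots,y_d\ge0$ in which this vector is $(1,\dots,1)$.

A compactly supported isotopy of an open facet can move finitely many distinct points to any distinct targets, with any orientation preserving derivatives. Extending such isotopies over thin collars gives a diffeomorphism $\psi$ of the cube which preserves each facet and is the identity near the plain ones. Exchanging $y_1$ and $y_2$ if the orientation requires it, we choose $\psi$ so that near each marked vertex $f\circ\psi\circ\phi$ has the form
\[
\xi=\bar y+O(|y|^2),\qquad\eta=g(y)\,y_1\cdots y_d,\qquad g(0)\ne0.
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Keep $s_1$, and replace $\xi$ and $g$ by
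\[
\bar y+\chi(|y|/\delta)(\xi-\bar y)\qquad\text{and}\qquad g(0)+\chi(|y|/\delta)(g-g(0)).
\]
On $|y|\le2\delta$ the new $d\xi$ is within $O(\delta)$ of $d\bar y$, and the new $dg$ is bounded independently of $\delta$. So for small $\delta$ the kernel of $d\xi$ is spanned by a vector $\zeta$ close to $(1,\dots,1)$, and
\begin{equation}\label{eq:cut}
|\det J|\gtrsim|d\eta(\zeta)|=|\eta|\Big(\sum\frac{\zeta_k}{y_k}+O(1)\Big)\gtrsim y_1\cdots y_d\sum\frac1{y_k}.
\end{equation}
Call the resulting map $F_f:Q_f\to\mathcal K$. For $|y|\le\delta$ it has $(\xi,\eta)=(\bar y,g(0)y_1\cdots y_d)$.

\emph{Step 3: joining the polytopes.} We use the projective connected sum, as in \cite{BR}. Replace each $Q_f$ by the cone over it in $\R^{d+1}$. At the two marked vertices of an edge we have linear coordinates $(y_0,y)$ for the parent and $(y_0',y')$ for the child, where $y_0,y_0'$ are the homogenizing coordinates. For a large constant $\Lambda$, identify the two spaces by
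\[
y'=y,\qquad y_0+y_0'=2\Lambda|y|.
\]
Since we have a tree, this identifies all the spaces consistently. Let $P$ be an affine cross-section of the intersection of all the cones. It is a convex polytope, and the coordinates of each $Q_f$ are regular on it.

Call the simplex $\{y\ge0,\ \Lambda|y|\le y_0\}$ the \emph{tip} of the parent at this edge, and similarly for the child. For large $\Lambda$ the tips of a polytope are disjoint, and on each tip all defining functions other than the $y_k$ are positive. The two tips at an edge share a facet, the \emph{window}. Each of the two polytopes, with its own tip cut off, lies in the tip of the other. Let $P_f$ be the closed polytope obtained by cutting all tips off $Q_f$. Following the path from $f$ to any other piece $f'$, we see that $P_{f'}$ lies in a tip of $Q_f$. So all $P_f$ lie in $P$. Conversely, given a point of $P$, direct each edge of the tree towards the side of its window on which the point lies. The point belongs to $P_f$ for a sink $f$. Thus $P=\bigcup P_f$, and different $P_f$ meet only in windows.

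\emph{Step 4: joining the maps.} Near a window use the coordinates $w=y/|y|$, in the standard simplex, and $t=\Lambda-y_0/|y|$. The parent lies in $t\ge0$ and the child in $t\le0$. For $|t|\le2$ their maps are
\[
(\xi,\eta)=\Big(\frac{\bar w}{\Lambda-|t|},\ \frac{g_\pm\,w_1\cdots w_d}{(\Lambda-|t|)^d}\Big),\qquad g_+>0>g_-,
\]
where $\pm$ is the sign of $t$. On $|t|\le1$ replace them by
\[
(\xi,\eta)=\big(\alpha(t)\bar w,\ \beta(t)w_1\cdots w_d\big).
\]
Here $\alpha,\beta$ are smooth, match the old formulas near $t=\pm1$, are polynomials near $t=0$, and satisfy
\[
\alpha>0,\qquad t\alpha'(t)>0\ \ (t\ne0),\qquad\beta(0)=0,\qquad\beta'>0.
\]
Interpolate $s_1$ by a smooth positive function which is constant near $t=0$. Together with the $F_f$ this defines a smooth map $F$ on $P$. The kernel of $d\xi$ is spanned by $\zeta=\partial_t-(\alpha'/\alpha)\,\bar w\cdot\partial_w$, and for $t\ne0$
\begin{equation}\label{eq:neck}
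\operatorname{sign}(t)\,\frac{d\eta(\zeta)}{\eta}=\frac{\beta'}{|\beta|}+\frac{|\alpha'|}{\alpha}\Big(\frac1d\sum\frac1{w_k}-d\Big).
\end{equation}
Since $\sum1/w_k\ge d^2$, this is $\gtrsim\sum1/w_k$ when $t$ stays away from $0$.

\emph{Step 5: checking the properties.} Regard the homogenized defining functions as affine functions on $P$. For the coordinate $c=b_e$, let $h_c$ be the product of all functions of color $e$, with the $d$ functions shared at a window taken once. For $c=s_i$ let $h_c=1$. Take one factor $H_a$ for each piece, the product of its plain functions, and one for each window, namely $\Lambda|y|-y_0$. By Step 3 the sets $Z_a$ are disjoint and $O=\bigcup\intr P_f$. Near the plain facets $F=f\circ\phi$, and near the windows $F$ is regular by Step 4. With Lemma \ref{lem:pieces} this gives properties 2 and 3. Property 4 follows from \eqref{eq:phi}, \eqref{eq:cut} and \eqref{eq:neck}.

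The changes made to $f\circ\psi\circ\phi$ took place inside the charts $(\xi,\eta)\circ f$. So on $P_f$ we have $F=\rho*(f\circ\phi')$, where $\rho>0$ and $\phi':P_f\to[0,1]^d$ is continuous and sends interior to interior and boundary to boundary. By property 4, $\phi'$ is a local diffeomorphism of the interiors. It is proper there, so it is a covering of the open cube, and hence a diffeomorphism. Thus $\widetilde F$ maps $\R_{>0}\times O$ bijectively onto $\bigcup\Omega_f$. A window is mapped injectively by $(\xi,\eta)=(\alpha(0)\bar w,0)$. Its image lies on the boundary of some $\Omega_f$, and so in none of these disjoint open sets. Different windows lie close to different orbits. This proves property 1.
\end{proof}

We can now make the map algebraic. The comparison of the two maps is an instance of Moser's homotopy method \cite{M}.

\begin{theorem}\label{thm:main}
Let $3\le n\le5$. There are a convex polytope $P$ of dimension $N-1$ and a polynomial map
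\[
\Phi:\R_{\ge0}\times P\to\CF_n
\]
which is proper, surjective, and injective on the interior of its domain. Its diagonal entries are squares of polynomials.
\end{theorem}

\begin{proof}
Take the data of Lemma \ref{lem:smooth}. On $O$, let $\bar J(\cdot)$ be the matrix $J(\cdot)$ with row $c$ divided by $\nu_c$. The matrix $\bar J(F)$ is bounded. By properties 2 and 4, the function
\[
\Theta=\|\bar J(F)^{-1}\|+\sum_c\frac1{|u_c|+h_c}
\]
is bounded on $O\cap\{|H|\ge\delta\}$ for every $\delta>0$. By property 3, its supremum over $O\cap\{|H|=\delta\}$ is a semialgebraic function of $\delta$ for small $\delta$. Such a function grows at most polynomially as $\delta\to0$ \cite[Section 2.6]{BCR}. So
\begin{equation}\label{eq:loj}
\Theta\le C|H|^{-L}\quad\text{on }O
\end{equation}
for some integer $L\ge1$. Put $M=2L+1$.

Fix $c$, and write $u_c=p_a/q_a$ near $Z_a$, with $q_a\neq0$ there. The function
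\[
r_c=\frac{\sum_a(H/H_a)^{2M}p_aq_a}{H^{2M}+\sum_a(H/H_a)^{2M}q_a^2}
\]
is regular on $P$, and $u_c-r_c$ is divisible by $H_a^{2M}$ near $Z_a$. So $(u_c-r_c)/H^M$ is smooth on $P$, and we may approximate it by a polynomial in the $C^1$ norm. For any $\varepsilon>0$ this gives a smooth $g_c$ with $\|g_c\|_{C^1}<\varepsilon$ such that $u_c+H^Mg_c$ is regular on $P$. Define
\[
u_c^\tau=u_c+\tau H^Mg_c,\qquad F^\tau=(h_cu_c^\tau)_c,\qquad0\le\tau\le1.
\]
Then $F^0=F$, the map $F^1$ is regular, and $F^1=F$ on $Z$.

We have $\|\bar J(F^\tau)-\bar J(F)\|\le C\varepsilon|H|^{M-1}$. So for small $\varepsilon$ the maps $F^\tau$ are nowhere zero and satisfy \eqref{eq:loj}, with a larger constant independent of $\tau$. On $O$ solve
\[
J(F^\tau)\binom{\kappa}{X}=-\partial_\tau F^\tau=-(h_cH^Mg_c)_c
\]
for a function $\kappa$ and a vector field $X$, both depending on $\tau$. Then $|\kappa|+\|X\|\le C|H|^{L+1}$. Row $c$ of the system now gives $|u_c^\tau\,dh_c(X)|\le Ch_c|H|^{L+1}$, and the same bound clearly holds for $|h_c\,dh_c(X)|$. By \eqref{eq:loj},
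\[
|dh_c(X)|\le Ch_c\qquad\text{and}\qquad|dH(X)|\le C|H|.
\]
Thus $\log|H\prod h_c|$ has bounded derivative along the trajectories of $X$. They stay in compact subsets of $O$ in both time directions, and define diffeomorphisms $\chi_\tau$ of $O$. Along a trajectory, $F^\tau(\chi_\tau(x))$ moves only by scaling. Hence
\[
F^1(\chi_1(x))=\rho(x)*F(x)\qquad(x\in O)
\]
for a positive function $\rho$. As $F^1=F$ on $Z$, property 1 of Lemma \ref{lem:smooth} holds for $F^1$ too.

Since $F^1$ is nowhere zero and $P$ is compact, $\widetilde{F^1}$ is proper on $\R_{\ge0}\times P$. Its image is therefore the closure of $\bigcup\Omega_f$, which is $\mathcal K$. Let $q$ be a common denominator of $F^1$ which is positive on $P$. Then
\[
\Phi(r,x)=\Gamma\big((r\,q(x))*F^1(x)\big)
\]
is a polynomial map with all the stated properties.
\end{proof}

\section{Finding an Obstruction in the Boundary of $\CF_n$}

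For larger $n$ the difficulty lies in the cone itself. We show that each corner of $\CF_n$ has to be covered by a face of $U$, and then find corners which rational functions cannot cover.

\begin{definition}[Corner]
Let $z_1,\dots,z_k$ be rational functions of a symmetric matrix which are defined and zero at $A_0$, with independent differentials. Suppose that for $A$ near $A_0$:
\begin{enumerate}
\item if all $z_j(A)\ge0$, then $A$ is copositive;
\item for each $j$, if $A$ is copositive and $z_i(A)=0$ for all $i<j$, then $z_j(A)\ge0$.
\end{enumerate}
Then a small connected neighborhood $V$ of $A_0$ in $\{z_1=\dots=z_k=0\}$ is a \emph{corner} of $\CF_n$.
\end{definition}

\begin{lemma}\label{lem:face}
Let $\Phi:U\to\CF_n$ be an almost bijective parametrization and let $V$ be a corner. Then $U$ has a face $G$ such that the entries of $\Phi|_G$ satisfy exactly the polynomial relations that hold on $V$.
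\end{lemma}

\begin{proof}
Complete the $z_j$ to analytic coordinates in which a small neighborhood $W$ of $A_0$ is a box. Put $V_j=W\cap\{z_1=\dots=z_j=0\}$. We construct lists $\mathcal G_j$ of faces $G$ of codimension $j$ with $\Phi(G)\cap W\subset V_j$, allowing repetitions. Start from $\mathcal G_0=(U)$. To form $\mathcal G_{j+1}$, take for each $G$ in $\mathcal G_j$ all its facets $G'$ with $\Phi(G')\cap W\subset V_{j+1}$. Let $d_j(y)$ be the total number of preimages of $y$ in the members of $\mathcal G_j$.

We claim that $d_j(y)$ is odd for almost every $y\in V_j$ with $z_{j+1},\dots,z_k>0$. For $j=0$ this is almost bijectivity. Assume it for some $j<k$, and let $\pi:V_j\to V_{j+1}$ forget $z_{j+1}$. By Sard's theorem, almost every $y\in V_{j+1}$ is a regular value of $\pi\circ\Phi$ on all faces of all $G$ in $\mathcal G_j$. The preimage in $G$ of the line $\pi^{-1}(y)$ is then a curve, whose boundary consists of its points on the facets of $G$. If a facet $G'$ was not selected, then $z_{j+1}\circ\Phi$ is a non-zero rational function on it, so almost no $y$ lies in $\Phi(G')$.

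Now let $z_{j+2}(y),\dots,z_k(y)>0$. Take a short segment $[y^-,y^+]$ of the line, with general end points and $z_{j+1}(y^-)<0<z_{j+1}(y^+)$. By Fubini's theorem we may assume that $d_j(y^+)$ is odd. The matrix $y^-$ is not copositive, so it has no preimage. By properness, the preimage of the segment in $G$ is a compact curve. Its end points are the preimages of $y^+$ in $G$ and those of $y$ in the selected facets. Their number is even, so $d_{j+1}(y)$ is odd. This proves the claim.

For $j=k$ we get a face $G$ of which a non-empty open subset maps into $V$ and covers a set of positive measure there. Analytic continuation on $G$ and on $V$ finishes the proof.
\end{proof}

Write $\Delta_I=\det A_I$. If $\Delta_I=0$, then the adjugate of $A_I$ has rank at most one, so
\begin{equation}\label{eq:square}
\Delta_{I\setminus i}\,\Delta_{I\setminus j}\text{ is the square of a cofactor.}
\end{equation}
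Zeros therefore force products of minors to be squares. The next lemma says that rational functions cannot satisfy too many such conditions. For two indices $j$, the variety behind it is Ahlgren's fivefold $y^2=\prod_{i=1}^4(c_i^2-1)(c_i-x)$ \cite{A}, which has a Calabi--Yau model by Cynk and Hulek \cite{CH}. We give a direct proof that also covers three indices.

\begin{lemma}\label{lem:field}
Let $A$ be a symmetric matrix over a rational function field $\mathbb F=\mathbb C(t_1,\dots,t_r)$. Fix distinct indices $k,l$, and let $j$ run through $m$ further indices. Suppose that $a_{kk},a_{ll},a_{kl}$ and all $a_{jj},a_{kj},a_{lj}$ are algebraically independent. Suppose also that $m=3$, or that $m=2$ and $a_{kk}a_{ll}$ is a square. Then the elements
\[
D_j=a_{jj}\,\Delta_{kj}\,\Delta_{lj}\,\Delta_{klj}
\]
are not all equal up to square factors.
\end{lemma}

\begin{proof}
Suppose that they are. Let $x,p_j,q_j$ be the entries $a_{kl},a_{kj},a_{lj}$ after scaling to unit diagonal. Their squares and the products $xp_jq_j$ lie in $\mathbb F$. From now on we only use the independence of $x,p_j,q_j$, so by restricting to a general affine subspace we may assume $r=2m+1$. Put
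\[
\omega_j=\frac{dp_j\wedge dq_j}{\sqrt{(1-p_j^2)(1-q_j^2)(1+2xp_jq_j-x^2-p_j^2-q_j^2)}},\qquad\omega=dx\wedge\bigwedge_j\omega_j.
\]
The radicand is $D_j$ times a square. Thus $\omega^{\otimes2}$ is a non-zero rational section of the square of the canonical bundle of $\mathbb P^r$. That bundle has negative degree, so the section has a pole along some hypersurface.

At a general point of this hypersurface take local coordinates $(t,w)$ in which it is $t=0$, and put $t=\tau^2$. The square roots above become meromorphic in $(\tau,w)$, and each is even or odd in $\tau$. Let $v$ denote the order in $\tau$, where forms are written in the basis $d\tau/\tau,dw_1,\dots,dw_{r-1}$. Then $v(df)\ge v(f)$. The pole means that $v(\omega)\le1$, and we will show that $v(\omega)\ge2$.

Put $o(\alpha)=v(dx\wedge\alpha)-v(dx)$. This is the order of $\alpha$ modulo $dx$, so $o(\alpha)\geq v(\alpha)$ and $o(\alpha\wedge\beta)\ge o(\alpha)+o(\beta)$. In particular $v(\omega)\ge v(dx)+\sum o(\omega_j)$. For a fixed $j$ let $c_\pm=p_jq_j\pm\sqrt{(1-p_j^2)(1-q_j^2)}$. Writing $p_j,q_j$ as cosines shows that, up to a non-zero constant,
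\[
\omega_j=\frac{dc_+\wedge dc_-}{\sqrt{\prod_\pm(c_\pm-1)(c_\pm+1)(c_\pm-x)}}.
\]
For $c=c_\pm$, let $v_1\le v_2\le v_3$ be the orders of $c-1$, $c+1$ and $c-x$. These three functions have the same differential modulo $dx$, so $o(dc)\ge v_3$. Both $1$ and $x$ are constant linear combinations of them, so $v_1\le\min(0,v(x))$. Hence
\begin{equation}\label{eq:order}
o(\omega_j)\ge\sum_\pm\frac{(v_3-v_2)-v_1}2\ge\max(0,-v(x)).
\end{equation}
If $v(x-1)=v(x+1)=0$, then at most one $v_i$ is positive. Therefore
\begin{equation}\label{eq:units}
v(x-1)=v(x+1)=o(\omega_j)=0\quad\Longrightarrow\quad v_1=v_2=v_3=0\text{ for both }c_\pm.
\end{equation}
There are four cases.
\begin{enumerate}
\item If $v(x)<0$, then \eqref{eq:order} gives $v(\omega)\ge(m-1)|v(x)|$. This is at least $2$, since for $m=2$ we have $x\in\mathbb F$ and $v(x)$ is even. In the other cases $v(x)\ge0$.
\item If $x$ is odd, then $v(dx)\ge v(x)\ge1$, and $c_++c_-=2p_jq_j$ is odd. If $o(\omega_j)$ were $0$, then \eqref{eq:units} would give $v(c_\pm)\ge0$, so $v(c_++c_-)\ge1$ and $v(\omega_j)=v(dc_+\wedge d(c_++c_-))\ge1$, a contradiction. Hence $v(\omega)\ge1+m$.
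\item If $x$ is even, then so is each $dp_j\wedge dq_j$, and by our assumption on the $D_j$ all $\omega_j$ have the same parity. If they are odd, then each $o(\omega_j)$ is odd and non-negative, so $v(\omega)\ge m$.
\item If $x$ and all $\omega_j$ are even, then $v(\omega)$ is even and non-negative. Suppose that it is $0$. Then $v(dx)=0$, so $v(x\pm1)=0$, and all $o(\omega_j)=0$. By \eqref{eq:units}, $\omega$ is a unit times a product of $r$ differentials of functions of non-negative order. Such a form is a multiple of $d\tau\wedge dw_1\wedge\dots\wedge dw_{r-1}$ by a function of non-negative order, so $v(\omega)\ge1$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

It remains to find the corners, and one recipe produces both. Let $A_0$ have vectors $u_k\ge0$, with supports $I_k$, such that $A_0u_k\ge0$ and $A_0u_k$ vanishes on $I_k$. Assume that the proper principal submatrices of each $(A_0)_{I_k}$ are positive definite, and that
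\begin{equation}\label{eq:strict}
x^\intercal A_0x>0\text{ for all non-zero }x\ge0\text{ whose support contains no }I_k.
\end{equation}
For $A$ near $A_0$, let $u_k(A)$ have support $I_k$ and the same first non-zero coordinate as $u_k$, with $Au_k(A)$ vanishing on the rest of $I_k$. It is a rational function of $A$. Put $z_k=u_k(A)^\intercal Au_k(A)$, which is a positive multiple of the remaining coordinate of $Au_k(A)$ on $I_k$. Its differential at $A_0$ is the pairing with $u_ku_k^\intercal$.

By subtracting multiples of the $u_k(A)$ for as long as possible, we can write any $x\ge0$ as $x'+\sum\lambda_ku_k(A)$, where $\lambda,x'\ge0$ and the support of $x'$ contains no $I_k$. If all $Au_k(A)\ge0$, then $x^\intercal Ax\ge x'^\intercal Ax'$. Since \eqref{eq:strict} persists near $A_0$, we conclude that
\begin{equation}\label{eq:suff}
Au_k(A)\ge0\text{ for all }k\quad\Longrightarrow\quad A\in\CF_n.
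\end{equation}

The supports used in the next proof are, up to relabeling, a pattern from the classification of Afonin, Hildebrand and Dickinson \cite{AHD}.

\begin{lemma}\label{lem:six}
$\CF_6$ has a corner on which $\Delta_{1234},\Delta_{125},\Delta_{145},\Delta_{236},\Delta_{346}$ vanish and $\Delta_{15},\Delta_{36}$ do not, while the diagonal entries and $a_{12},a_{14},a_{23},a_{24},a_{34}$ are algebraically independent.
\end{lemma}

\begin{proof}
Take
\[
A_0=\begin{bmatrix}
2&1&0&-5&-5&4\\1&2&1&-6&-1&-1\\0&1&2&-5&4&-5\\-5&-6&-5&26&8&8\\-5&-1&4&8&14&-13\\4&-1&-5&8&-13&14
\end{bmatrix},\qquad
\begin{array}{c|c|c}
k&u_k&A_0u_k\\\hline
1&(3,0,0,0,2,1)&(0,0,3,9,0,0)\\
2&(0,1,0,0,1,1)&(0,0,0,10,0,0)\\
3&(0,0,3,0,1,2)&(3,0,0,9,0,0)\\
4&(10,0,0,1,3,0)&(0,1,7,0,0,9)\\
5&(0,0,10,1,0,3)&(7,1,0,0,9,0)\\
6&(2,1,2,1,0,0)&(0,0,0,0,5,5)
\end{array}
\]
The blocks $56$, $45$, $46$ and $234$ are positive definite. So each $(A_0)_{I_k}$ is positive semi-definite with kernel spanned by $u_k$, and its proper principal submatrices are positive definite.

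Up to the symmetry $(1\,3)(5\,6)$, the maximal sets containing no $I_k$ are $134$, $456$, $1235$ and $2345$. The block $134$ is positive definite. In $456$, row $4$ is positive and the block $56$ is positive definite. In $1235$, row $3$ is non-negative with positive diagonal entry, and the block $125$ is positive semi-definite with kernel spanned by $(3,-1,1)$. On $2345$ the form is
\[
Q(x_2-\tfrac12x_5,x_3,x_4)+x_5(9x_3+10x_4+\tfrac{27}2x_5),
\]
where $Q$ is the form of the block $234$. This proves \eqref{eq:strict}.

To $z_1,\dots,z_6$ add $z_7=u_1(A)^\intercal Au_2(A)$ and $z_8=u_2(A)^\intercal Au_3(A)$. Outside the supports, the only coordinates of the $Au_k(A)$ which vanish at $A_0$ are
\[
(Au_1(A))_2=3(Au_2(A))_1=z_7\qquad\text{and}\qquad(Au_3(A))_2=3(Au_2(A))_3=z_8.
\]
So \eqref{eq:suff} gives the first condition for a corner. A copositive $A$ has $z_1,\dots,z_6\ge0$. If these vanish, then the $u_k(A)$ are zeros, so $z_7,z_8\ge0$. This is the second condition.

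We claim that the eight differentials are independent even in the variables $a_{13}$ and $a_{i5},a_{i6}$ with $i\le4$. A linear combination of them is the pairing with
\[
X=\sum_{i,j\le3}B_{ij}u_iu_j^\intercal+\sum_{k=4}^6\gamma_ku_ku_k^\intercal,\qquad B=B^\intercal,\quad B_{13}=0.
\]
The equations $X_{13}=X_{45}=X_{46}=0$ give $\gamma=0$. Then $X_{i5}=X_{i6}=0$ for $i\le3$ says that $B$ annihilates $(2,1,1)$ and $(1,1,2)$. So $B$ is a multiple of $\kappa\kappa^\intercal$ with $\kappa=(1,-3,1)$, and $B_{13}=0$ forces $B=0$. By the implicit function theorem all other entries vary freely on the corner.

On the corner, $u_4(A),u_5(A),u_6(A)$ make the blocks $145$, $346$, $1234$ singular. The block $1256$ annihilates both $u_1(A)$ and $u_2(A)$, so it has rank at most $2$ and $\Delta_{125}=0$. Likewise $\Delta_{236}=0$. Finally $\Delta_{15}=\Delta_{36}=3$ at $A_0$.
\end{proof}

\begin{lemma}\label{lem:nine}
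$\CF_9$ has a corner on which the entries of $A_{12345}$ are algebraically independent, and the twelve blocks
\[
\{j,6\},\quad\{1,j,7\},\quad\{2,j,8\},\quad\{1,2,j,9\}\qquad(j=3,4,5)
\]
are singular with positive proper principal minors.
\end{lemma}

\begin{proof}
Let $v_1$, $v_2$ and $v_3=v_4=v_5$ be three orthonormal vectors. Put $v_6=-v_3$, $v_7=-v_1-v_3$, $v_8=-v_2-v_3$ and $v_9=-v_1-v_2-v_3$. Join two indices if they lie in a common block. The twelve blocks $I_k$ are exactly the maximal cliques of this graph. Let $A_0$ be the Gram matrix plus the sum of the $E_e$ over all non-edges $e$, and let $u_k$ be the indicator vector of $I_k$.

Then $A_0u_k$ is zero on $I_k$ and positive elsewhere. A set containing no $I_k$ either contains a non-edge, or is a proper subset of some $I_k$ and indexes independent vectors. So \eqref{eq:strict} holds, and \eqref{eq:suff} shows that near $A_0$ the cone is $\{z_1,\dots,z_{12}\ge0\}$. Each $dz_k$ involves exactly one of the twelve variables $a_{ji}$ with $j\in\{3,4,5\}$ and $i\ge6$, a different one for each $k$. So the differentials are independent and all other entries vary freely.
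\end{proof}

\begin{theorem}\label{thm:no}
For $n\ge6$, the cone $\CF_n$ has no almost bijective parametrization with square diagonal. For $n\ge9$, it has no almost bijective parametrization.
\end{theorem}

\begin{proof}
Border the matrix $A_0$ of Lemma \ref{lem:six} or \ref{lem:nine} with ones to reach size $n$. A nearby matrix is copositive exactly when its leading block is, so the same functions define a corner of $\CF_n$. Given a parametrization, Lemma \ref{lem:face} provides a matrix $A=\Phi|_G$ of rational functions which satisfies exactly the relations of this corner.

For the corner of Lemma \ref{lem:six}, \eqref{eq:square} shows that
\[
\Delta_{12}\Delta_{15},\quad\Delta_{14}\Delta_{15},\quad\Delta_{23}\Delta_{36},\quad\Delta_{34}\Delta_{36},\quad\Delta_{124}\Delta_{234}
\]
are non-zero squares. If the diagonal entries are squares too, then $a_{11}\Delta_{12}\Delta_{14}\Delta_{124}$ and $a_{33}\Delta_{23}\Delta_{34}\Delta_{234}$ agree up to a square factor, and $a_{22}a_{44}$ is a square. This contradicts Lemma \ref{lem:field} with $(k,l)=(2,4)$ and $j\in\{1,3\}$.

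For the corner of Lemma \ref{lem:nine}, \eqref{eq:square} shows that $a_{jj}\Delta_{1j}\Delta_{2j}\Delta_{12j}$ equals $a_{66}\Delta_{17}\Delta_{28}\Delta_{129}$ up to a square factor for each of $j=3,4,5$. This contradicts Lemma \ref{lem:field} with $(k,l)=(1,2)$.
\end{proof}

\section{Conclusion}

Parametrizations of the kind found by Hong and Nance, proper and with square diagonal, exist up to size $5$ and no further. Passing to piecewise maps does not help. The proof of Lemma \ref{lem:face} works for any finite list $\mathcal G_0$ of polyhedra in $\R^N$, each with its own proper regular map, so Theorem \ref{thm:no} covers these too. It does use properness, and we make no claim about maps without that property. Three sizes remain undecided when the diagonal is unrestricted.

\begin{question}
Does $\CF_n$ have an almost bijective parametrization for $n=6$, $7$ or $8$?
\end{question}

Such a map could not have square diagonal, so it could not come from scaling a parametrization of $\hCF_n$. It would also be valuable to have a short closed formula for $n=4$. The pieces \eqref{eq:piece} are explicit, but our gluing gives no useful bound on the degree of $\Phi$.

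\begin{thebibliography}{99}
\bibitem{AHD} A. Afonin, R. Hildebrand and P. J. C. Dickinson, The extreme rays of the $6\times6$ copositive cone, \emph{J. Global Optim.} 79 (2021).
\bibitem{A} S. Ahlgren, The points of a certain fivefold over finite fields and the twelfth power of the eta function, \emph{Finite Fields Appl.} 8 (2002).
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BR} V. M. Buchstaber and N. Ray, Tangential structures on toric manifolds, and connected sums of polytopes, \emph{Int. Math. Res. Not.} (2001).
\bibitem{CF} A. Carbone and J. F. Fernando, Surjective Nash maps between semialgebraic sets, arXiv:2306.00401.
\bibitem{CH} S. Cynk and K. Hulek, Construction and examples of higher-dimensional modular Calabi--Yau manifolds, arXiv:math/0509424.
\bibitem{D} P. H. Diananda, On non-negative forms in real variables some or all of which are non-negative, \emph{Proc. Cambridge Philos. Soc.} 58 (1962).
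\bibitem{DDGH} P. J. C. Dickinson, M. D\"ur, L. Gijben and R. Hildebrand, Irreducible elements of the copositive cone, \emph{Linear Algebra Appl.} 439 (2013).
\bibitem{FU} J. F. Fernando and C. Ueno, On polynomial images of a closed ball, arXiv:2401.12579.
\bibitem{GRS} M. J. Gonz\'alez-L\'opez, T. Recio and F. Santos, Parametrization of semialgebraic sets, \emph{Math. Comput. Simulation} 42 (1996).
\bibitem{H5} R. Hildebrand, The extreme rays of the $5\times5$ copositive cone, \emph{Linear Algebra Appl.} 437 (2012).
\bibitem{Halg} R. Hildebrand, On the algebraic structure of the copositive cone, \emph{Optim. Lett.} 14 (2020).
\bibitem{HN} H. Hong and E. Nance, Almost bijective parametrization of $3\times3$ copositive matrices, arXiv:2401.06023.
\bibitem{HN2} H. Hong and E. Nance, Almost bijective parametrization of copositive univariate polynomials, arXiv:2401.10866.
\bibitem{M} J. Moser, On the volume elements on a manifold, \emph{Trans. Amer. Math. Soc.} 120 (1965).
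\bibitem{PSW} A. Postnikov, D. Speyer and L. Williams, Matching polytopes, toric geometry, and the totally non-negative Grassmannian, \emph{J. Algebraic Combin.} 30 (2009).
\end{thebibliography}

\end{document}
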